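# A Short Proof of the Random Matrix Equivalent for Kernel Subspace Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a short proof of the main theorem of Couillet and Kammoun on subspace clustering. For a zero-mean Gaussian mixture with close covariances, a sample size proportional to the dimension $p$, and a smooth kernel with $f'(2)=0$, that theorem approximates the normalized Laplacian to within $O(p^{-1/2})$. Our proof adds no hypothesis and consists of one algebraic identity and one Frobenius norm estimate. When the covariances are also bounded in operator norm, we sharpen the error to $o(p^{-1/2})$ and prove the two accompanying theorems on eigenvalues and eigenvectors. An example shows that some such bound is needed. Spurious eigenvalues are excluded by following a single scalar barrier as the data are revealed.**

## I. Introduction

Spectral clustering [1] reads the classes of a dataset off the eigenvectors of a normalized kernel matrix. In large dimensions, El Karoui [2] showed that kernel matrices can be analyzed by entrywise Taylor expansion. Couillet and Benaych-Georges [3] carried this out for the Laplacian of a Gaussian mixture. Couillet and Kammoun [4] then found that a kernel whose first derivative vanishes at the typical distance separates much closer covariances. Their main result is a random matrix equivalent for the Laplacian, from which they derive a phase transition for its eigenvalues and eigenvectors.

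The article [4] prints no proofs. The method of [3], on which it builds, expands the kernel matrix, the degree matrix and its inverse square root, and multiplies the expansions. The closest later work is the journal article [5], which obtains the semicircle law and the isolated eigenpairs of the quadratic kernel matrix by Gaussian calculus on the resolvent. Among general tools, decoupling gives simple norm bounds for kernel matrices [6], but loses logarithmic factors. Sharp norms were obtained in [7], for isotropic data, by a combinatorial moment method.

We propose two simplifications. The first is that the degree matrix need not be expanded. A deterministic identity reduces the Laplacian to the centered kernel matrix, and the main theorem of [4] then follows from a Frobenius norm bound. This whole proof is Section III-B.

The second concerns the spectral consequences, for which we assume bounded covariance norms, as in [3]. Their delicate point is to show that the noise has no eigenvalue outside the semicircle. We do so by adding one row at a time and checking that an explicit upper bound on the top eigenvalue is nearly a supermartingale. This requires no path counting and no higher order expansion of the resolvent. No theorem of random matrix theory is quoted.

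The second argument belongs to the barrier method of Batson, Spielman and Srivastava [8]. That method was applied to sample covariance matrices in [9] and made sharp by Chafaï and Tikhomirov [10], who asked whether it adapts to random symmetric matrices. Optimizing over the position of a barrier is an idea found in [11]. Our barrier is suggested by Lehner's variational formula [12], with the unrevealed randomness replaced by its free model, a device also used in [13]. The leave-one-out computation and the treatment of the spikes [14] follow standard lines.

## II. Main Results

Consider independent vectors $x_1,\ldots,x_n\in\mathbb R^p$, sorted into a fixed number of classes $\mathcal C_1,\ldots,\mathcal C_k$ of sizes $n_1,\ldots,n_k$. A vector of $\mathcal C_a$ has law $\mathcal N(0,p^{-1}C_a)$, where $\operatorname{tr}C_a=p$. Put $C^\circ=\sum_a\frac{n_a}{n}C_a$ and $C_a^\circ=C_a-C^\circ$.

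*Assumption 1 (Growth Rate):* As $p\to\infty$, $n/p\to c_0\in(0,\infty)$, $n_a/n\to c_a\in(0,1)$, and the following limits exist and are finite:
$$\mathcal T_{ab}=\lim\sqrt{\frac{c_ac_b}{p}}\operatorname{tr}C_a^\circ C_b^\circ,\qquad \omega=\sqrt2\,\lim\frac1p\operatorname{tr}(C^\circ)^2 .$$

*Assumption 2 (Kernel Matrix):* With $\bar x_i=x_i/\|x_i\|$, we have $K_{ij}=f(\|\bar x_i-\bar x_j\|^2)$. Here $f:\mathbb R^+\to\mathbb R^+$ is three times differentiable, $f(2)>0$, $f'(2)=0$ and $f''(2)\ne0$.

These are the hypotheses of [4], where $f(2)>0$ is implicit in the division by $f(2)$. We allow the entries of $\mathcal T$ to have either sign. The next assumption is used only where it is named.

*Assumption 3 (Bounded Covariances):* $\max_a\|C_a\|=O(1)$.

Let $D=\operatorname{diag}(K1_n)$, $P=I_n-\frac1n1_n1_n^{\mathsf T}$, and
$$L=nD^{-\frac12}KD^{-\frac12}-n\frac{D^{\frac12}1_n1_n^{\mathsf T}D^{\frac12}}{1_n^{\mathsf T}D1_n}.$$
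For $x_i\in\mathcal C_a$ and $x_j\in\mathcal C_b$, define
$$M^\circ_{ij}=\frac1{p^2}\operatorname{tr}C_a^\circ C_b^\circ,\qquad \Phi_{ij}=\boldsymbol\delta_{i\ne j}\Big[(x_i^{\mathsf T}x_j)^2-\frac1{p^2}\operatorname{tr}C_aC_b\Big].$$
Matrix errors are measured in operator norm.

*Theorem 1 (Random Matrix Equivalent):* (i) Under Assumptions 1 and 2, almost surely,
$$L=\frac{f(0)-f(2)}{f(2)}P+\frac{2f''(2)}{f(2)}\big(M^\circ+P\Phi P\big)+O(p^{-\frac12}).$$
Moreover, for $i\ne j$ as above, $\mathrm E\,\Phi_{ij}=0$ and
$$\operatorname{Var}\Phi_{ij}=\frac2{p^4}(\operatorname{tr}C_aC_b)^2+\frac6{p^4}\operatorname{tr}\big((C_aC_b)^2\big)=O(p^{-2}).$$
(ii) If Assumption 3 also holds, the error is almost surely $o(p^{-\frac12})$.

Part (i) is [4, Theorem 1]. Part (ii) is what is needed to study the rescaled matrix
$$\mathcal L=\sqrt p\,\frac{f(2)}{2f''(2)}\Big[L-\frac{f(0)-f(2)}{f(2)}P\Big].$$
Denote its eigenvalues by $\lambda_1\ge\cdots\ge\lambda_n$, with orthonormal eigenvectors $u_i$.

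The matrix $\mathcal T$ is a limit of Gram matrices. It annihilates $(\sqrt{c_a})_a$, because $\sum_an_aC_a^\circ=0$. Its eigenvalues are therefore $\nu_1\ge\cdots\ge\nu_k=0$, with orthonormal eigenvectors $v_i$. Let $\ell\le k-1$ be the number of indices with $\sqrt{c_0}\,\nu_i>\omega$.

*Theorem 2 (Eigenvalue Localization):* Under Assumptions 1–3, almost surely, the eigenvalue distribution of $\mathcal L$ converges weakly to the semicircle law on $\mathcal S=[-2\sqrt{c_0}\,\omega,2\sqrt{c_0}\,\omega]$, and
$$\lambda_i\to c_0\nu_i+\frac{\omega^2}{\nu_i}\quad(i\le\ell),\qquad \max_{i>\ell}\operatorname{dist}(\lambda_i,\mathcal S)\to0 .$$

To describe the eigenvectors, let $j_a\in\mathbb R^n$ be the indicator of $\mathcal C_a$. Let $U$ be the $n\times k$ matrix with columns $j_a/\sqrt{n_a}$, and set
$$\alpha_i^a=[U^{\mathsf T}u_i]_a,\qquad w_i=u_i-UU^{\mathsf T}u_i,\qquad \sigma^a_{ii'}=w_i^{\mathsf T}\operatorname{diag}(j_a)\,w_{i'} .$$

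*Theorem 3 (Expression of Eigenvectors):* Under Assumptions 1–3, let $i,i'\le\ell$ be such that $\nu_i$ and $\nu_{i'}$ are simple. Then, almost surely,
$$\alpha_i^a\alpha_i^b\to\Big(1-\frac{\omega^2}{c_0\nu_i^2}\Big)[v_iv_i^{\mathsf T}]_{ab},\qquad \sigma_{ii'}^a\to\boldsymbol\delta_{ii'}\frac{c_a}{c_0}\frac{\omega^2}{\nu_i^2}.$$

*Remark 1 (Relation to the Original Statements):* Theorems 2 and 3 are those of [4], with $\alpha$ and $\sigma$ normalized as in the eigenvector decomposition that precedes [4, Theorem 3]. Assumption 3 is explicit in [3] but not written in [4]. Remark 2 below shows that Theorem 1(ii) and Theorem 2 are false if it is simply dropped.

## III. Proof of the Random Matrix Equivalent

### A. Notation and tools

For $x_i\in\mathcal C_a$, write $S_i=C_a/p$, $S_i^\circ=C_a^\circ/p$ and $Y_i=x_ix_i^{\mathsf T}-S_i$. Assumption 1 gives
$$\operatorname{tr}S_i=1,\qquad\|S_i\|_F=O(p^{-\frac12}),\qquad\|S_i^\circ\|_F=O(p^{-\frac34}).\tag{1}$$
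Integration over $x_l$ alone is denoted by $\mathrm E_l$.

We write $X=O_*(a)$ if $(\mathrm E\|X\|^q)^{1/q}\le C_q\,a$ for every $q$, uniformly in $p$ and in all indices. Such bounds add, multiply, and survive conditional expectation. An $n\times n$ matrix with entries $O_*(a)$ has Frobenius norm $O_*(na)$. For each $\varepsilon>0$, the maximum of polynomially many $O_*(a)$ variables is $O_*(p^\varepsilon a)$. By Markov's inequality and Borel–Cantelli, it is also almost surely $o(p^\varepsilon a)$.

We use three classical inequalities, the last only in Section IV. Throughout, $q\ge2$.

*Hypercontractivity* [15]. A scalar or vector valued polynomial $F$ of degree at most $d$ in Gaussian variables satisfies $\|F\|_{L^q}\le C_{q,d}\|F\|_{L^2}$. Thus, if $F$ is a polynomial of bounded degree in $x_l$ and $\mathrm E_l\|F\|^2=O_*(a^2)$, then $F=O_*(a)$.

*Burkholder's inequality* [16]. Martingale differences satisfy $\|\sum\xi_m\|_{L^q}^2\le C_q\sum\|\xi_m\|_{L^q}^2$. Suppose $F$ and $F^{(i)}$ are functions of the data, and $F^{(i)}$ does not depend on $x_i$. Subtracting $F^{(i)}$ leaves the $i$th Doob increment of $F$ unchanged, so
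$$F-F^{(i)}=O_*(n^{-1})\ \text{ for all } i\quad\Longrightarrow\quad F-\mathrm EF=O_*(n^{-\frac12}).\tag{2}$$

*Gaussian Poincaré inequality* [17]. For a polynomial $F$ in $x_l$, $\mathrm E_l|F-\mathrm E_lF|^2\le\|S_l\|\,\mathrm E_l\|\nabla F\|^2$.

Finally, for symmetric $A,B$ independent of $x_l$, Wick's formula gives
$$\mathrm E_l[\operatorname{tr}(AY_l)\operatorname{tr}(BY_l)]=2\operatorname{tr}AS_lBS_l.\tag{3}$$
If $A$ is deterministic, symmetric and of bounded norm, then $x_i^{\mathsf T}Ax_j$ has variance $(1+\boldsymbol\delta_{ij})\operatorname{tr}AS_iAS_j=O(p^{-1})$. Hence
$$x_i^{\mathsf T}Ax_j=\boldsymbol\delta_{ij}\operatorname{tr}AS_i+O_*(p^{-\frac12}).\tag{4}$$

### B. Proof of Theorem 1(i)

*Lemma 1 (Removing the Normalization):* Let $K$ be any real symmetric $n\times n$ matrix with $r=\max_i\sum_j|K_{ij}-1|\le n/2$. Then its Laplacian satisfies $\|L-PKP\|\le7r^2/n$.

*Proof:* Put $d=K1_n$ and $N=K-dd^{\mathsf T}/(1_n^{\mathsf T}d)$, so that $L=nD^{-1/2}ND^{-1/2}$. Since $N1_n=0$,
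$$N=PNP=PKP-\frac{(Pd)(Pd)^{\mathsf T}}{1_n^{\mathsf T}d}.$$
As $|d_i-n|\le r$, the last term has norm at most $2r^2/n\le r$. Also $\|PKP\|\le\|K-1_n1_n^{\mathsf T}\|\le r$, so $\|N\|\le2r$. Finally $\|\sqrt nD^{-1/2}-I_n\|\le r/n$, whence $\|L-N\|\le2r(2r/n+r^2/n^2)\le5r^2/n$. ∎

Scaling $f$ does not change $L$, so take $f(2)=1$ and put $\gamma=2f''(2)$. For $i\ne j$, let
$$t_{ij}=\bar x_i^{\mathsf T}\bar x_j,\qquad\epsilon_{ij}=1-\|x_i\|^2\|x_j\|^2 .$$
Then
$$t_{ij}^2-(x_i^{\mathsf T}x_j)^2=\epsilon_{ij}t_{ij}^2,\qquad|t_{ij}-x_i^{\mathsf T}x_j|\le|\epsilon_{ij}t_{ij}|.\tag{5}$$
By (4), both $\epsilon_{ij}$ and $x_i^{\mathsf T}x_j$ are $O_*(p^{-1/2})$. So is $t_{ij}$, by (5) and $|t_{ij}|\le1$.

Now $K_{ij}=f(2-2t_{ij})$, and $f(2-2t)=1+\gamma t^2+O(|t|^3)$ uniformly on $[-1,1]$. With $M_{ij}=\operatorname{tr}S_iS_j$, this gives
$$K=1_n1_n^{\mathsf T}+(f(0)-1)I_n+\gamma(M+\Phi)+R.\tag{6}$$
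Here $R_{ii}=-\gamma M_{ii}=O(p^{-1})$ is deterministic. For $i\neq j$, the entry $R_{ij}=O_*(p^{-3/2})$ depends only on $x_i$ and $x_j$.

The sum $p\|R\|_F^2$ thus has bounded mean, and its terms involving a given $x_i$ total $O_*(n^{-1})$. By (2), $\|R\|_F=O(p^{-1/2})$ almost surely.

Each row sum $\sum_j|K_{ij}-1|$ is $O_*(1)$. Lemma 1 therefore gives, almost surely,
$$L=PKP+o(p^{-1+\varepsilon}).\tag{7}$$
Inserting (6) and using $P1_n=0$ and $PMP=M^\circ$ proves the expansion.

For the moments, note that given $x_i$, the variable $x_i^{\mathsf T}x_j$ is centered Gaussian with variance $x_i^{\mathsf T}S_jx_i$. Its second moment is thus $M_{ij}$. By (3), its fourth moment is $3M_{ij}^2+6\operatorname{tr}((S_iS_j)^2)$, which is $O(p^{-2})$ by (4). This completes the proof of Theorem 1(i). ∎

### C. Proof of Theorem 1(ii)

Assumption 3 is now in force, so $\|S_i\|=O(p^{-1})$. For a deterministic symmetric $A$ of bounded norm, expanding the product gives, for all $i,j$,
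$$\operatorname{tr}AY_iAY_j=(x_i^{\mathsf T}Ax_j)^2+O_*(p^{-1}).\tag{8}$$
Define
$$\Psi^A_{ij}=\boldsymbol\delta_{i\ne j}\operatorname{tr}AY_iAY_j,\qquad\Psi=\Psi^{I_p},\qquad W_{ij}=\boldsymbol\delta_{i\ne j}(x_i^{\mathsf T}x_j)^3 .$$
We only need to beat the Frobenius norm by some power of $p$. We use the fourth moment argument of [2], organized around the correlation kernel as in [6].

*Lemma 2 (Rough Norm Bounds):* $\Psi^A=O_*(p^{-1/4})$ and $W=O_*(p^{-3/4})$.

*Proof:* Let $Z$ be $p\Psi^A$ or $p^{3/2}W$. Its entries are $O_*(1)$ by (4) and (8). Take distinct $i,j,l$ with $x_l\in\mathcal C_b$, and put $q_{ij}=x_i^{\mathsf T}C_bx_j$. By Wick's formula, $\mathrm E_l[Z_{il}Z_{jl}]$ equals
$$2\Psi_{ij}^{AC_bA}\qquad\text{or}\qquad9q_{ii}q_{jj}q_{ij}+6q_{ij}^3,$$
respectively. Both are $O_*(p^{-1/2})$.

Given $x_i$ and $x_j$, the products $Z_{il}Z_{jl}$ are independent over $l$. Burkholder's inequality thus yields $[Z^2]_{ij}=O_*(\sqrt n)$. Since $[Z^2]_{ii}=O_*(n)$, we obtain $\|Z\|^2\le\|Z^2\|_F=O_*(n^{3/2})$. ∎

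With $B_{ij}=\operatorname{tr}Y_iS_j$, the Hoeffding decomposition of $\Phi$ is
$$\Phi=\Psi+B+B^{\mathsf T}-2\operatorname{diag}(B_{ii}).$$
By (1) and (3), $B_{ij}=O_*(p^{-3/2})$ and $[BP]_{ij}=\operatorname{tr}Y_iS_j^\circ=O_*(p^{-7/4})$. Also $[MP]_{ij}=\operatorname{tr}S_iS_j^\circ=O(p^{-5/4})$. Lemma 2 and Frobenius norm bounds now give
$$(M+\Phi)P=O_*(p^{-\frac14}),\qquad P\Phi P=P\Psi P+O_*(p^{-\frac34}).\tag{9}$$

We return to $R$. Taylor's formula gives $f(2-2t)=1+\gamma t^2+\gamma't^3+o(t^3)$ as $t\to0$, with $\gamma'=-\frac43f'''(2)$. Almost surely $\max_{i\ne j}|t_{ij}|\to0$, and $\sum_{i\ne j}t_{ij}^6=O(p^{-1})$ by (2). The $o(t^3)$ terms therefore have Frobenius norm $o(p^{-1/2})$.

Let $\eta_i=\|x_i\|^2-1$ and $\Xi=\operatorname{diag}(\eta_i)$. By (4) and (5),
$$\epsilon_{ij}t_{ij}^2=-(\eta_i+\eta_j)(x_i^{\mathsf T}x_j)^2+O_*(p^{-2}),\qquad t_{ij}^3=W_{ij}+O_*(p^{-2}).$$
Diagonal entries of size $O_*(p^{-1})$ are negligible in operator norm. Hence, almost surely, $R=R'+o(p^{-1/2})$, where
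$$R'=-\gamma\big[\Xi(M+\Phi)+(M+\Phi)\Xi\big]+\gamma'W.\tag{10}$$
Since $\Xi=O_*(p^{-1/2+\varepsilon})$, Lemma 2 and (9) give $PR'P=O_*(p^{-3/4+\varepsilon})$. Together with (6) and (7), this proves (ii). ∎

*Remark 2 (A Norm Hypothesis Is Needed):* Let every $C_a$ equal $\operatorname{diag}(\sqrt p,c,\ldots,c)$, with $c$ chosen to make the trace $p$. Assumption 1 holds with $\mathcal T=0$. The variables $\zeta_i=p^{1/4}[x_i]_1$ are standard Gaussian.

For $y_i=\zeta_i^2-1$ and $i\neq j$, we have $\mathrm E[y_iy_j\Phi_{ij}]=4/p$. By (2), $\frac1ny^{\mathsf T}\Phi y\to4c_0$ and $\frac1n\|y\|^2\to2$ almost surely. Both $y-Py$ and $\Phi$ are $O_*(1)$, so $\liminf\lambda_{\max}(P\Phi P)\ge2c_0$. By Theorem 1(i), $\lambda_1\to\infty$, and the conclusion of Theorem 2 fails.

The derivation of (10) did not use Assumption 3. Its first term is even in each $x_i$, while $\mathrm E[\zeta_i\zeta_jW_{ij}]\ge9p^{-3/2}$ for $i\ne j$. The same argument, applied to $\frac{\sqrt p}{n}\zeta^{\mathsf T}R'\zeta$, gives $\liminf\sqrt p\,\|PRP\|>0$ when $f'''(2)\ne0$. The conclusion of Theorem 1(ii) then fails too.

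## IV. Application to Eigenvalues and Eigenvectors

Assumptions 1–3 hold throughout this section. We normalize the noise as
$$H=\kappa\Psi,\qquad\kappa=\frac{p}{\tau\sqrt{2n}},\qquad\tau=\frac1p\operatorname{tr}(C^\circ)^2\ge1 .$$

### A. One row of the noise

*Lemma 3 (Row Estimates):* Fix an index $l$ and a set of indices $\mathcal I$ not containing $l$. Let $h=(H_{il})_{i\in\mathcal I}$, and let $A$ be a complex matrix depending only on the data other than $x_l$.

(a) $\mathrm E_lh=0$ and $n\,\mathrm E_l[hh^{\mathsf T}]=I+O_*(n^{-1/4})$.

(b) If $\|A\|_F\le a$ for a deterministic $a$, then $Ah=O_*(a/\sqrt n)$.

(c) If $A=A^{\mathsf T}$ and $\|A\|_F\le C\sqrt n$ for a constant $C$, then $h^{\mathsf T}Ah=\frac1n\operatorname{tr}A+O_*(n^{-1/4})$.

*Proof:* Let $x_l\in\mathcal C_b$. The mean vanishes because $\mathrm E_lY_l=0$. By (3),
$$n\,\mathrm E_l[h_ih_j]=\tau^{-2}\operatorname{tr}C_bY_iC_bY_j .$$
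The off-diagonal part is a submatrix of $\tau^{-2}\Psi^{C_b}$, so Lemma 2 applies. By (4) and (8), the diagonal entry for $x_i\in\mathcal C_a$ is $\tau^{-2}(\frac1p\operatorname{tr}C_aC_b)^2+O_*(p^{-1/2})$. By (1), $\frac1p\operatorname{tr}C_aC_b=\tau+O(p^{-1/4})$. This proves (a), and (b) follows by hypercontractivity.

In (c), the trace norm of $A$ is at most $Cn$, so (a) gives $\mathrm E_l[h^{\mathsf T}Ah]=\frac1n\operatorname{tr}A+O_*(n^{-1/4})$. The gradient of $h^{\mathsf T}Ah$ in $x_l$ is $4\kappa JAh$, where $J$ has columns $Y_ix_l=(x_i^{\mathsf T}x_l)x_i-S_ix_l$. The entries
$$[J^{\mathsf T}J]_{ij}=(x_l^{\mathsf T}x_i)(x_i^{\mathsf T}x_j)(x_j^{\mathsf T}x_l)+O_*(p^{-\frac32})$$
are $O_*(p^{-3/2})$ off the diagonal and $O_*(p^{-1})$ on it. Hence $\|J\|^2\le\|J^{\mathsf T}J\|_F=O_*(p^{-1/2})$.

Since $\kappa^2\|S_l\|=O(1)$ and $Ah=O_*(1)$, the Poincaré inequality bounds the conditional variance of $h^{\mathsf T}Ah$ by $O_*(p^{-1/2})$. Hypercontractivity in degree four concludes. ∎

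### B. The edge of the spectrum

*Proposition 1 (No Outliers):* Almost surely, $\limsup\|H\|\le2$.

*Proof:* Fix $\delta\in(0,1)$. For $0\le m\le n$, let $H_m$ be the leading $m\times m$ block of $H$, and define
$$s_m(z)=z-\frac1n\operatorname{tr}(z-H_m)^{-1},\qquad\beta_m=1+\delta-\frac mn,$$
with $s_0(z)=z$. Our barrier is
$$\Lambda_m=\min_z\Big\{z+\frac{\beta_m}{s_m(z)}\Big\}.$$
The minimum is over the half-line on which $z$ exceeds the spectrum of $H_m$ and $s_m(z)>0$. There $s_m$ is strictly increasing and concave. The function minimized is thus strictly convex, and it diverges at both ends, so it has a unique minimizer $z_m$. Clearly
$$\Lambda_0=2\sqrt{1+\delta}<3,\qquad\lambda_{\max}(H)\le\Lambda_n .$$
We show that $\Lambda_m$ hardly increases.

Suppose that $m<n$ and $\Lambda_m\le3$. Write $s=s_m(z_m)$, $G=(z_m-H_m)^{-1}$ and $h=(H_{i,m+1})_{i\le m}$. The first order condition at $z_m$ reads
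$$1+\frac1n\operatorname{tr}G^2=\frac{s^2}{\beta_m}.\tag{11}$$
It follows that $\sqrt\delta\le s\le z_m\le3$ and $\|G\|_F^2\le9n/\delta$, which is exactly the bound that Lemma 3 requires. Set
$$\xi_m=\frac{\beta_m}{s^3}\big(\|Gh\|^2-\mathrm E_{m+1}\|Gh\|^2\big),$$
and set $G=0$ and $\xi_m=0$ when $\Lambda_m>3$. Since $\Lambda_m$ and $G$ depend only on $x_1,\ldots,x_m$, the $\xi_m$ are martingale differences. They are $O_*(1)$ by Lemma 3(b).

Apply Burkholder's inequality, Lemma 3 and (11). Almost surely, for all large $n$ and simultaneously for all $m<n$ with $\Lambda_m\le3$,
$$|\xi_m|\le n^{\frac1{10}},\qquad\Big|\sum_{j\le m}\xi_j\Big|\le n^{\frac35},$$
$$z_m-h^{\mathsf T}Gh=s+O(n^{-\frac15}),\qquad1+\|Gh\|^2=\frac{s^2}{\beta_m}(1+s\xi_m)+O(n^{-\frac15}).$$
The rest of the argument is deterministic, with constants depending only on $\delta$.

The Schur complement $z_m-h^{\mathsf T}Gh$ is positive, so $z_m$ exceeds the spectrum of $H_{m+1}$. Block inversion gives
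$$s_{m+1}(z_m)=s-\frac1n\,\frac{1+\|Gh\|^2}{z_m-h^{\mathsf T}Gh}=s\Big[1-\frac{1+s\xi_m}{n\beta_m}+O(n^{-\frac{11}{10}})\Big]>0 .$$
Hence $z_m$ is admissible for $\Lambda_{m+1}$. Since $\beta_{m+1}=\beta_m[1-\frac1{n\beta_m}]$, the terms $\frac1{n\beta_m}$ cancel in the ratio:
$$\Lambda_{m+1}\le z_m+\frac{\beta_{m+1}}{s_{m+1}(z_m)}=\Lambda_m+\frac{\xi_m}n+O(n^{-\frac{11}{10}}).$$

If $\Lambda_0,\ldots,\Lambda_m\le3$, summing these inequalities gives $\Lambda_{m+1}\le2\sqrt{1+\delta}+O(n^{-1/10})\le3$. By induction, this bound holds for $\Lambda_n$. Let $\delta\to0$ along a sequence. Lemma 3 is unchanged by $h\mapsto-h$, so the same proof applies to $-H$. ∎

### C. The resolvent

For $z\in\mathbb C\setminus[-2,2]$, let $G(z)=(z-H)^{-1}$. Let $g(z)=\int(z-t)^{-1}\mu_{\rm sc}(dt)$, where $\mu_{\rm sc}$ is the semicircle law on $[-2,2]$, so that $1/g=z-g$.

*Proposition 2 (Resolvent Limits):* Let $y,y'$ be deterministic real vectors with entries $O(n^{-1/2})$. Let $\Delta$ be a deterministic diagonal matrix of bounded norm and zero trace. Put $r=(G(z)-g(z))y$ and $r'=(G(z')-g(z'))y'$. Almost surely, locally uniformly in $z,z'\notin[-2,2]$,
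$$\tfrac1n\operatorname{tr}G(z)\to g(z),\qquad r^{\mathsf T}y'\to0,\qquad r^{\mathsf T}\Delta r'\to0 .$$

*Proof:* By Proposition 1, these functions are eventually analytic and uniformly bounded near each compact set. By Montel's theorem and analytic continuation, it suffices to treat a countable dense set of points with $\operatorname{Im}z,\operatorname{Im}z'>2$. Fix such $z,z'$, and mark quantities at $z'$ with a prime. All resolvents, as well as $g$ and $g'$, are then bounded by $\frac12$.

Let $h^{(i)}$ be the $i$th column of $H$. Let $G^{(i)}$ be the resolvent of $H$ with row and column $i$ removed, padded with zeros. With $e_i$ the $i$th basis vector and $\phi_i=e_i+G^{(i)}h^{(i)}$, block inversion reads
$$G=G^{(i)}+G_{ii}\phi_i\phi_i^{\mathsf T},\qquad 1/G_{ii}=z-h^{(i)\mathsf T}G^{(i)}h^{(i)}.\tag{12}$$
By Lemma 3(b), $\phi_i=O_*(1)$. For the same reason, $\phi_i^{\mathsf T}w=O_*(n^{-1/2})$ whenever $w$ is bounded, independent of $x_i$, and has $i$th entry $O(n^{-1/2})$.

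*Diagonal entries.* By (12) and Lemma 3(c), $1/G_{ii}=z-\frac1n\operatorname{tr}G+O_*(n^{-1/4})$. Therefore
$$G_{ii}-g=gG_{ii}\big(\tfrac1n\operatorname{tr}G-g\big)+O_*(n^{-\frac14}).$$
Since $|gG_{ii}|\le\frac14$, averaging over $i$ gives $\frac1n\operatorname{tr}G-g=O_*(n^{-1/4})$. This proves the first limit, and also $G_{ii}-g=O_*(n^{-1/4})$.

*Fluctuations.* By (12), $r=(G^{(i)}-g)y+G_{ii}(\phi_i^{\mathsf T}y)\phi_i$, and likewise for $r'$. Apply the bound on $\phi_i^{\mathsf T}w$ to $w=y$, $y'$ and $\Delta(G'^{(i)}-g')y'$, and symmetrically for $\phi_i'$. Replacing $G,G'$ by $G^{(i)},G'^{(i)}$ then changes $r^{\mathsf T}y'$ and $r^{\mathsf T}\Delta r'$ by $O_*(n^{-1})$. By (2), both are within $O_*(n^{-1/2})$ of their means.

*Means.* Since $Ge_i=G_{ii}\phi_i$,
$$r_i=g\,h^{(i)\mathsf T}G^{(i)}y+(G_{ii}-g)\phi_i^{\mathsf T}y=g\,h^{(i)\mathsf T}G^{(i)}y+O_*(n^{-\frac34}).$$
Lemma 3(a) and $(G-G^{(i)})y=O_*(n^{-1/2})$ now give
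$$\mathrm E\,r_i=O(n^{-\frac34}),\qquad\mathrm E[r_ir_i']=\frac{gg'}n\,\mathrm E[y^{\mathsf T}GG'y']+O(n^{-\frac54}).$$
The leading term on the right does not depend on $i$, and $\operatorname{tr}\Delta=0$. Hence $\mathrm E[r^{\mathsf T}y']$ and $\mathrm E[r^{\mathsf T}\Delta r']$ are both $O(n^{-1/4})$. ∎

### D. Proofs of Theorems 2 and 3

All limits below are almost sure. For each $\nu_i>0$, put $\theta_i=\sqrt{c_0}\,\nu_i/\omega$ and $y_i=Uv_i$. The vectors $y_i$ are orthonormal, with entries $O(n^{-1/2})$. They satisfy $Py_i=y_i+o(1)$, because $v_i\perp(\sqrt{c_a})_a$.

We have $\sqrt p\,M^\circ=c_0U\mathcal TU^{\mathsf T}+o(1)$ and $\sqrt p/\kappa\to\sqrt{c_0}\,\omega$. Theorem 1(ii), (9) and Proposition 1 thus yield
$$\frac{\mathcal L}{\sqrt{c_0}\,\omega}=X+o(1),\qquad X=PHP+VV^{\mathsf T},\tag{13}$$
where $V$ has columns $\sqrt{\theta_i}\,y_i$.

For real $z>2$, Proposition 2 gives $n^{-1/2}1_n^{\mathsf T}G(z)y_i\to0$. Hence $PG(z)y_i=G(z)y_i+o(1)$, and
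$$(z-PHP)G(z)y_i=P(z-H)G(z)y_i+o(1)=y_i+o(1).\tag{14}$$

*Proof of Theorem 2:* The matrix $X-H$ has bounded rank. The semicircle law follows from Proposition 2, interlacing and (13). Since $X\succeq PHP$, Proposition 1 gives $\liminf\lambda_{\min}(X)\ge-2$.

For $z>2$, the matrix $z-PHP$ is eventually positive definite with bounded inverse. By Sylvester's law of inertia, $X$ has as many eigenvalues above $z$ as $V^{\mathsf T}(z-PHP)^{-1}V$ has above $1$. By (14) and Proposition 2,
$$V^{\mathsf T}(z-PHP)^{-1}V\to g(z)\operatorname{diag}(\theta_i).$$
On $(2,\infty)$, $g$ decreases from $1$ to $0$, and $g(\theta+1/\theta)=1/\theta$ for $\theta>1$. So the $i$th largest eigenvalue of $X$ tends to $\theta_i+1/\theta_i$ for $i\le\ell$, and all the others are at most $2+o(1)$. Multiplying by $\sqrt{c_0}\,\omega$ concludes. ∎

*Proof of Theorem 3:* Take $z=\theta_i+1/\theta_i$, so that $g(z)=1/\theta_i$. By (14) and Proposition 2,
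$$(z-X)G(z)y_i=y_i-\theta_ig(z)y_i+o(1)=o(1).$$
Locally uniform convergence also gives
$$\|G(z)y_i\|^2=-\frac{d}{dz}\,y_i^{\mathsf T}G(z)y_i\to-\frac{dg}{dz}(z)=\frac1{\theta_i^2-1}.$$
As $\nu_i$ is simple, Theorem 2 shows that $\lambda_i$ stays a positive distance from the other eigenvalues. The approximate eigenvector $G(z)y_i$ therefore determines $u_i$:
$$u_i=\pm\sqrt{\theta_i^2-1}\,\Big(\frac{y_i}{\theta_i}+r^{[i]}\Big)+o(1),\qquad r^{[i]}=(G(z)-g(z))y_i .$$
By Proposition 2, $U^{\mathsf T}r^{[i]}\to0$. It follows that
$$U^{\mathsf T}u_i=\pm\sqrt{1-\theta_i^{-2}}\;v_i+o(1),\qquad w_i=\pm\sqrt{\theta_i^2-1}\;r^{[i]}+o(1).$$
The first relation gives the limit of $\alpha_i^a\alpha_i^b$, since $\theta_i^{-2}=\omega^2/(c_0\nu_i^2)$. The second lets us apply Proposition 2 with $\Delta=\operatorname{diag}(j_a)-\frac{n_a}nI_n$:
$$\sigma_{ii'}^a=c_a\,w_i^{\mathsf T}w_{i'}+o(1)=c_a\big(\boldsymbol\delta_{ii'}-u_i^{\mathsf T}UU^{\mathsf T}u_{i'}\big)+o(1)\to\boldsymbol\delta_{ii'}\frac{c_a}{\theta_i^2}.\qquad∎$$

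## V. Concluding remarks

The random matrix equivalent of [4] needs no spectral information: Lemma 1 removes the normalization, and a Frobenius norm controls what is left. With bounded covariance norms, the phase transition then follows from estimates on a single row of the noise.

Rough row estimates suffice for the sharp edge because of the optimality condition (11). It keeps the resolvent small in Frobenius norm, and it also cancels the drift of the barrier. The proof of Proposition 1 uses the model only through Lemma 3, so it applies to any symmetric matrix with zero diagonal whose successive rows satisfy those estimates given the past.
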